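\documentclass[letterpaper,10pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\tref}{\mathrm{ref}}
\newcommand{\rew}{\mathrm{REW}}
\newcommand{\dpo}{\mathrm{DPO}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\kl}{\mathrm{KL}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Convergence Proof for Distributionally Robust RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust reinforcement learning from human feedback (RLHF) trains a model against all reweightings of the preference data in a total variation ball. Mandal, Sasnauskas and Radanovi\'c state that reweighted minibatch gradient descent finds an $O(\varepsilon)$-optimal robust reward model with $O(1/\varepsilon^2)$ iterations and $\tilde O(1/\varepsilon^2)$ samples per iteration. We give a self-contained proof of about a page, which reduces the problem to Jensen's inequality and the variance of a binomial. It also covers robust direct preference optimization. The stated rates hold with absolute constants once $\varepsilon$ is below a threshold of order $\sqrt\nu$, where $\nu$ is the smallest probability of an example. They hold for every $\varepsilon$ with a constant depending on $\nu$. The original statement does not mention $\nu$, and we show that this dependence cannot be removed. Finally, the hypotheses of the accompanying natural policy gradient theorem cannot be met for small $\varepsilon$. We replace that theorem by a linear convergence bound with an explicit approximation error.
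\end{abstract}

\section{Introduction}
A language model fine-tuned on one preference dataset is often deployed on prompts that are distributed differently. Mandal, Sasnauskas and Radanovi\'c~\cite{MSR25} address this by optimizing the worst case over a total variation (TV) ball around the training distribution. Their algorithms reweight each minibatch adversarially before taking a gradient step. Their basic guarantee, \cite[Theorem~1]{MSR25}, concerns reward estimation and is our main subject. Their Theorem~3 is its counterpart for direct preference optimization (DPO), and their Theorem~2 concerns policy optimization.

The difficulty in Theorems~1 and~3 is that the robust loss of a minibatch is a biased estimate of the robust loss of the dataset. The bias is bounded in \cite{MSR25} by following \cite{LCDS20}. That argument passes through an inverse-cdf representation, a mixture of conditional values at risk (CVaR), tail bounds for order statistics, and the Cauchy--Schwarz inequality. It ends with the $L^2$ norm of a worst-case density $r$ on $[0,1]$. At this point \cite[Lemma~1]{MSR25} uses $\norm{r}_2\le\norm{r}_1$, but on a probability space the inequality goes the other way. This raises two questions.
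\begin{quote}
\emph{Does the convergence guarantee have an \textbf{elementary proof}? In what \textbf{range of parameters} is it true?}
\end{quote}

\subsection{Our Contributions}
We leave the algorithms unchanged and number our theorems as in \cite{MSR25}. Below, $\nu$ is the smallest probability of an example in the dataset, and $F$ bounds the norm of the reward parameter.
\begin{itemize}
\item \textbf{Robust Reward Estimation}: We prove Theorem~1 under its stated conditions on the number of iterations and the minibatch size. The error is at most $5\varepsilon$ for all $\varepsilon\le F\sqrt\nu$, and at most $5\varepsilon/\sqrt\nu$ for all $\varepsilon$. The proof uses no duality, quantile functions, order statistics or tail bounds, and it cites no convergence theorem.
\item \textbf{Robust Direct Preference Optimization}: Theorem~3 follows from the same proof with different constants.
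\item \textbf{Necessity of the Dependence on $\nu$}: If Theorems~1 and~3 are read as uniform over all datasets and all $\varepsilon$, they are false, even with exact Bradley--Terry labels. Our threshold on $\varepsilon$ is optimal in $\nu$ up to a factor of order $\sqrt{\log(1/\nu)}$.
\item \textbf{Robust Natural Policy Gradient}: The printed Theorem~2 is vacuous for small $\varepsilon$, and its structural assumptions do not imply convergence to the optimum. We prove a different statement in its place: last-iterate linear convergence up to an approximation error, with no lower bound on the weights and no concentrability assumption.
\end{itemize}

\subsection{Related Work}
The closest work besides \cite{MSR25} is that of Levy, Carmon, Duchi and Sidford~\cite{LCDS20}. From them we take the plan of treating the algorithm as stochastic gradient descent on the expected minibatch objective and then bounding the bias. The descent estimate is the usual telescoping argument~\cite{Zin03}, which we reproduce.

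Our formula for the worst case over a TV ball is classical. The set function behind it appears in the work of Huber and Strassen~\cite{HS73}. Jiang and Guan~\cite{JG18} give an equivalent form, a convex combination of a CVaR and an essential supremum. Mehta et al.~\cite{MRP23} control the estimation error of a spectral risk by integrating a binomial standard deviation over the levels of the loss, and we use the same idea. Their bound requires a bounded spectrum, whereas the spectrum of the TV risk has an atom. One could repair the argument of \cite{MSR25} by splitting the risk as in \cite{JG18}, importing a CVaR estimate from \cite{LCDS20} or \cite{MRP23}, and treating the supremum and the sign of the bias separately. Our simplification is to read both sides of the bias bound off one concave function of one variable.

Li~\cite{Li26} shows that the TV-robust expectation of a fixed random variable cannot be \emph{estimated} from a distribution-free number of samples. His rare-atom example already contradicts \cite[Lemma~1]{MSR25}. A biased objective can still have the right minimizer, however, so this does not by itself refute the convergence theorem. We adapt the rare-atom idea to the \emph{optimization} error of the logistic loss.

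Natural policy gradient and its interpretation as a regression are due to Kakade~\cite{Kak01}. Linear convergence under regularization is known for tabular policies~\cite{CCC22} and, up to approximation error, for log-linear policies~\cite{CHS24}; see \cite{NMK24} for non-robust RLHF. The analysis in \cite{MSR25} uses the potential function of \cite{CHS24}. We instead contract the parameter, much as \cite{CCC22} contract the logits, and observe that the adversarial weights do not affect the contraction.

\section{Preliminaries}
Let $P$ be the empirical distribution of a dataset of $N$ triples $z=(x,y^+,y^-)$, where the completion $y^+$ is preferred to $y^-$ on the prompt $x$. This is $\mathcal D_{\mathrm{src}}$ in \cite{MSR25}. Let $\nu\ge 1/N$ be the smallest positive value of $P(z)$. For $\rho\ge0$, the uncertainty sets of the dataset and of a minibatch are
\[
\calU(P)=\Big\{Q\ll P:\ \tfrac12\norm{Q-P}_1\le\rho\Big\},\qquad
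\calU_n=\Big\{q\in\Delta^n:\ \tfrac12\sum_{i}\big|q_i-\tfrac1n\big|\le\rho\Big\}.
\]
Here $Q$ ranges over probability distributions and $\Delta^n$ is the probability simplex. The condition $Q\ll P$ comes from the definition of the divergence in \cite{MSR25} through $dQ/dP$. Each minibatch consists of $n$ fresh independent draws from $P$. Norms without a subscript are Euclidean, and $\Pi_\Theta$ is the Euclidean projection onto the parameter set $\Theta$. All optima over parameters are taken over $\Theta$.

The logistic loss $\lambda(u)=\log(1+e^{-u})$ is convex and decreasing, with $|\lambda'|\le1$. Since $\lambda(-M)-\lambda(M)=M$, it maps $[-M,M]$ onto an interval of length $M$.

\section{Robust RLHF}
Given a loss $\ell(\theta;z)$, the robust objective is
\[
L(\theta)=\max_{Q\in\calU(P)}\E_{z\sim Q}\,\ell(\theta;z).
\]
Algorithms~1 and~3 of \cite{MSR25} are both instances of the following iteration. Start from any $\theta_1\in\Theta$. At step $t$, draw a minibatch $z_{t,1},\dots,z_{t,n}$ and set
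\begin{equation}\label{eq:alg}
q_t\in\argmax_{q\in\calU_n}\sum_i q_i\,\ell(\theta_t;z_{t,i}),\qquad
g_t=\sum_i q_{t,i}\nabla\ell(\theta_t;z_{t,i}),\qquad
\theta_{t+1}=\Pi_\Theta(\theta_t-\eta g_t).
\end{equation}
The output is $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.

For policy optimization the sets of prompts and completions are finite, and $P$ denotes the distribution of prompts. Fix a reward $r$, a positive reference policy $\pi_\tref$ and $\beta>0$, and let
\[
v(\theta;x)=\E_{y\sim\pi_\theta(\cdot|x)}\Big[r(x,y)-\beta\log\frac{\pi_\theta(y|x)}{\pi_\tref(y|x)}\Big],\qquad
v_\tv(\theta)=\min_{Q\in\calU(P)}\E_{x\sim Q}\,v(\theta;x).
\]
Write $s_\theta(x,y)=\nabla_\theta\log\pi_\theta(y|x)$. Algorithm~2 of \cite{MSR25} starts from the uniform policy, $\theta_0=0$. At step $t$ it draws prompts $x_{t,1},\dots,x_{t,n}$ and uses sampled completions to choose weights $q_t\in\calU_n$. The rule for choosing them will not matter here. It then sets
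\begin{equation}\label{eq:npg}
\begin{gathered}
g_t=\sum_i q_{t,i}\nabla v(\theta_t;x_{t,i}),\qquad
G_t=\sum_i q_{t,i}\,\E_{y\sim\pi_{\theta_t}(\cdot|x_{t,i})}\big[s_{\theta_t}(x_{t,i},y)\,s_{\theta_t}(x_{t,i},y)^\top\big],\\
\theta_{t+1}=\Pi_\Theta\big(\theta_t+\eta\,G_t^\dagger g_t\big).
\end{gathered}
\end{equation}
The output is the last iterate.

\subsection{Analysis}
\subsubsection{Robust Reward Estimation}
\begin{assumption}[Linear Rewards]\label{asn:reward}
The rewards are $r_\omega(x,y)=\omega^\top\phi(x,y)$, where $\norm{\phi(x,y)}\le1$ and $\omega\in\Theta=\{\omega:\norm\omega\le F\}$.
\end{assumption}
Let $L_\rew$ be the robust objective for the loss $\ell(\omega;z)=\lambda\big(r_\omega(x,y^+)-r_\omega(x,y^-)\big)$.

\begin{theorem}\label{thm:reward}
Under Assumption~\ref{asn:reward}, for all $n,T\ge1$, iteration \eqref{eq:alg} with $\eta=F/\sqrt T$ satisfies
\begin{equation}\label{eq:main}
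\E L_\rew(\bar\omega)-\min_\omega L_\rew(\omega)\le\frac{4F}{\sqrt T}+\frac{F}{2\sqrt n}+2F\rho\,(1-\nu)^n .
\end{equation}
In particular, suppose that $n\ge3$ and
\begin{equation}\label{eq:conditions}
T\ge\frac{F^2}{\varepsilon^2},\qquad \frac{n}{\log n}\ge\frac{F^2(1+2\rho)^2}{\varepsilon^2}.
\end{equation}
Then the error is at most $5\varepsilon$ if $\varepsilon\le F\sqrt\nu$, and at most $5\varepsilon/\sqrt\nu$ for every $\varepsilon>0$.
\end{theorem}
The conditions \eqref{eq:conditions} are those of \cite[Theorem~1]{MSR25} with explicit constants. The proof is in Appendix~\ref{app:reward}. Its idea is that a TV adversary can raise the probability of an event from $p>0$ to $\min\{1,p+\rho\}$, and can do so for all upper level sets of the loss at once. Bounding the bias therefore amounts to comparing the probability of a single event with its frequency in the minibatch. The second term of \eqref{eq:main} comes from the fluctuation of that frequency. The third comes from the chance that the minibatch misses the event.

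There is also a guarantee free of $\nu$, against shifts whose density has bounded $L^2$ norm. For $K\ge1$, define $L^K_\rew$ like $L_\rew$, but maximizing only over those $Q\in\calU(P)$ with $\sum_z Q(z)^2/P(z)\le K^2$.

\begin{proposition}\label{prop:free}
In the setting of Theorem~\ref{thm:reward}, for every $K\ge1$,
\[
\E L^K_\rew(\bar\omega)-\min_\omega L_\rew(\omega)\le\frac{4F}{\sqrt T}+\frac{F(1+2K)}{2\sqrt n}.
\]
\end{proposition}
The reversed inequality in \cite{MSR25} amounts to asserting that $K=1+2\rho$ covers all of $\calU(P)$. Whenever that assertion holds, Proposition~\ref{prop:free} gives the stated theorem for every $\varepsilon$, with absolute constants and without the factor $\log n$. The proof is in Appendix~\ref{app:free}.

\subsubsection{Robust Policy Optimization}\label{sec:policy}
\begin{assumption}[Log-Linear Policies]\label{asn:policy}
The policies are $\pi_\theta(y|x)\propto\exp(\theta^\top\psi(x,y))$, where $\norm{\psi(x,y)}\le1$ and $\theta\in\Theta=\{\theta:\norm\theta\le B\}$.
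\end{assumption}
We first explain why \cite[Theorem~2]{MSR25} has to be restated. We read each logarithm in it as truncated below at $1$. Its hypotheses then imply
\[
q_{t,i}\ge q_{\min},\qquad n\ge\frac{K_1}{\eta\,q_{\min}^2\,\varepsilon^4},\qquad \eta<K_2\,q_{\min},
\]
where $K_1$ and $K_2$ collect the remaining problem constants. The constant $K_1$ is positive whenever $\rho$ and the approximation error of \cite{MSR25} are positive. The weights sum to one, so $q_{\min}\le1/n$, and hence
\[
\varepsilon^4>\frac{K_1}{K_2\,n\,q_{\min}^3}\ge\frac{K_1}{K_2}\,n^2\ge\frac{K_1}{K_2}.
\]
The hypotheses therefore cannot be met for small $\varepsilon$. For the remaining $\varepsilon$, an error of $O(\varepsilon)$ with a problem-dependent constant is automatic, because $v_\tv$ is bounded.

For our replacement, fix $\theta^\circ\in\Theta$, a function $c$ and a number $\kappa\ge0$ such that
\begin{equation}\label{eq:kappa}
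r(x,y)+\beta\log\pi_\tref(y|x)=\beta\,\psi(x,y)^\top\theta^\circ+c(x)+e(x,y),\qquad |e(x,y)|\le\kappa .
\end{equation}
This is always possible with some finite $\kappa$. One can take $\kappa=0$ if $r=u^\top\psi$, $\pi_\tref=\pi_{\theta_\tref}$ and $\norm{\theta_\tref+u/\beta}\le B$.

\begin{theorem}\label{thm:policy}
Suppose Assumption~\ref{asn:policy} holds, $0<\eta\le1/\beta$, $\sigma>0$ and $n,T\ge1$. On the event that $G_t\succeq\sigma I$ for all $t<T$, iteration \eqref{eq:npg} satisfies
\[
\max_\theta v_\tv(\theta)-v_\tv(\theta_T)\le\beta B^2(1-\eta\beta)^{2T}+\frac{4\kappa^2}{\beta\sigma}.
\]
\end{theorem}
The condition on $G_t$ is the one in \cite[Assumption~4]{MSR25}. The first term is at most $\varepsilon$ once $T\ge\frac1{2\eta\beta}\log(\beta B^2/\varepsilon)$. The second term cannot be dropped, by Proposition~\ref{prop:stuck} below. The proof, in Appendix~\ref{app:policy}, shows that $G_t^{-1}g_t$ lies within $\kappa/\sqrt\sigma$ of $\beta(\theta^\circ-\theta_t)$ for any choice of weights.

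\section{Robust Direct Preference Optimization}
Let $L_\dpo$ be the robust objective for the DPO loss~\cite{RSM23}
\[
\ell(\theta;z)=\lambda\Big(\beta\log\frac{\pi_\theta(y^+|x)}{\pi_\tref(y^+|x)}-\beta\log\frac{\pi_\theta(y^-|x)}{\pi_\tref(y^-|x)}\Big),
\]
and let $J=\max_{x,y^+,y^-}\big|\log\frac{\pi_\tref(y^+|x)}{\pi_\tref(y^-|x)}\big|$. We keep the step size prescribed in \cite[Algorithm~3]{MSR25}.

\begin{theorem}\label{thm:dpo}
Let $M=\beta(2B+J)$. Under Assumption~\ref{asn:policy}, for all $n,T\ge1$, iteration \eqref{eq:alg} with $\eta=2/\sqrt T$ satisfies
\[
\E L_\dpo(\bar\theta)-\min_\theta L_\dpo(\theta)\le\frac{B^2+4\beta^2}{\sqrt T}+\frac{M}{4\sqrt n}+M\rho\,(1-\nu)^n .
\]
In particular, suppose that $T\ge(B^2+4\beta^2)^2/\varepsilon^2$, $n\ge3$ and $n/\log n\ge M^2(1+2\rho)^2/\varepsilon^2$. Then the error is at most $2\varepsilon$ if $\varepsilon\le M\sqrt\nu$, and at most $2\varepsilon/\sqrt\nu$ for every $\varepsilon>0$.
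\end{theorem}
The proof is in Appendix~\ref{app:dpo}.

\section{Counterexamples}
Two examples show that the qualifications in our theorems are needed. They are verified in Appendices~\ref{app:lower} and~\ref{app:stuck}, and the proofs of the theorems do not use them.

\begin{proposition}\label{prop:lower}
Let $F=2$, $\rho=1/5$ and $\gamma=1/k$ for an integer $k\ge22$. There are datasets $P_0$ and $P_\gamma$ whose label frequencies follow exactly the same Bradley--Terry model, with a reward satisfying Assumption~\ref{asn:reward}, such that $P_\gamma$ has $\nu=\gamma/10$ and the following hold.
\begin{enumerate}
\item[(a)] Any procedure that sees the dataset only through at most $1/(2\gamma)$ independent draws, and outputs $\omega\in\Theta$, has expected error at least $10^{-3}$ in $L_\rew$ on $P_0$ or on $P_\gamma$.
\item[(b)] There is an absolute constant $n_0$ such that iteration \eqref{eq:alg} with $\eta=F/\sqrt T$ has expected error at least $10^{-3}$ on $P_\gamma$ whenever $T\ge n_0$ and $n_0\le n\le1/(4000\gamma)$.
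\end{enumerate}
\end{proposition}
By (a), no choice of $n$, $T$ and $\eta$ in terms of $\varepsilon$, $F$ and $\rho$ alone works for all datasets. In (b), take $n=\lfloor1/(4000\gamma)\rfloor$ and $T$ large. Then \eqref{eq:conditions} holds with $\varepsilon$ of order $\sqrt{\nu\log(1/\nu)}$, yet the error stays above $10^{-3}$ as $\nu\to0$. So both the threshold $F\sqrt\nu$ and the factor $1/\sqrt\nu$ in Theorem~\ref{thm:reward} are optimal in $\nu$ up to a factor of order $\sqrt{\log(1/\nu)}$. The same holds for DPO: with $\psi=\phi$, $B=2$, $\beta=1$ and uniform $\pi_\tref$, the two losses and the two step sizes coincide.

\begin{proposition}\label{prop:stuck}
There is an instance satisfying Assumptions~2--5 of \cite{MSR25}, together with their condition $\beta<r_{\min}/(8B^2)$, on which iteration \eqref{eq:npg} has $\max_\theta v_\tv(\theta)-v_\tv(\theta_T)>1/40$ for all $\rho$, $n$, $T$ and $\eta$.
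\end{proposition}
If $\rho\le1/(2n)$, the weight condition of \cite[Theorem~2]{MSR25} holds with $q_{\min}=1/(2n)$. The minibatch size required there carries a factor $\rho^4$, so that requirement is also met when $\rho$ is small enough. Hence the printed theorem is false if its constants are read as absolute.

\section{Conclusion}
The guarantees for TV-robust reward estimation and DPO follow from an inequality for one binomial variable and a telescoping sum. The proof also identifies the cost of the TV ball. The adversary can move mass $\rho$ onto the rarest example, so in the worst case a minibatch must be large enough to contain that example. On a dataset without repetitions $1/\nu=N$, and for minibatches much smaller than $N$ the relevant guarantee is Proposition~\ref{prop:free}. For policy optimization, we leave open which conditions weaker than $\kappa=0$ ensure convergence to the exact robust optimum.

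\appendix
\section{Missing Proofs}
For a minibatch $z_1,\dots,z_n$, let
\[
\widehat L(\theta)=\max_{q\in\calU_n}\sum_i q_i\,\ell(\theta;z_i),\qquad \bar L(\theta)=\E\,\widehat L(\theta).
\]

\begin{lemma}\label{lem:bias}
If $\ell(\theta;\cdot)$ takes values in an interval of length $M$, then
\[
0\le L(\theta)-\bar L(\theta)\le M\Big(\frac1{4\sqrt n}+\rho\,(1-\nu)^n\Big).
\]
\end{lemma}
\begin{proof}
Let $f$ be $\ell(\theta;\cdot)$ restricted to the support of $P$. After adding a constant we may assume $0\le f\le M$. Define
\[
h(0)=0,\qquad h(p)=\min\{1,p+\rho\}\quad\text{for }0<p\le1 .
\]
Every $Q\in\calU(P)$ satisfies $Q(f>s)\le h(P(f>s))$, and a single $Q$ attains equality for all $s$. To build it, remove mass from $P$ in increasing order of $f$ and place it on a maximizer of $f$. Stop when mass $\rho$ has been moved or only maximizers remain. For every $s<\max f$, this lowers the probability of $\{f\le s\}$ by $\rho$ or to zero, as required. Since $\E_Qf=\int_0^MQ(f>s)\,ds$, we obtain
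\begin{equation}\label{eq:layers}
L(\theta)=\int_0^M h(p_s)\,ds,\qquad \widehat L(\theta)=\int_0^M h(\hat p_s)\,ds,
\end{equation}
where $p_s=P(f>s)$ and $\hat p_s=\frac1n|\{i:f(z_i)>s\}|$. The second identity is the first one applied to the uniform distribution on $\{1,\dots,n\}$.

Fix $s$ and drop it from the notation, so that $n\hat p\sim\mathrm{Bin}(n,p)$. The function $h$ is concave on $[0,1]$, so $\E h(\hat p)\le h(p)$ by Jensen's inequality. If $p=0$, both sides vanish. Otherwise $p\ge\nu$, and the definition of $h$ gives
\[
h(p)-h(\hat p)\le(p-\hat p)_++\rho\,\one\{\hat p=0\}.
\]
The first term has expectation $\frac12\E|p-\hat p|\le\frac12\sqrt{p(1-p)/n}\le\frac1{4\sqrt n}$. The second has expectation $\rho(1-p)^n\le\rho(1-\nu)^n$. Integrating over $s$ proves both inequalities.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $\Theta$ be compact and convex with diameter $D$. If each $\ell(\cdot;z)$ is convex with $\norm{\nabla\ell}\le\Gamma$, then iteration \eqref{eq:alg} satisfies
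\[
\E\bar L(\bar\theta)-\bar L(\theta)\le\frac{D^2}{2\eta T}+\frac{\eta\Gamma^2}2\qquad\text{for every }\theta\in\Theta .
\]
\end{lemma}
\begin{proof}
Let $\widehat L_t$ be the objective of the $t$-th minibatch. Then
\begin{align*}
\widehat L_t(\theta_t)-\widehat L_t(\theta)
&\le\sum_i q_{t,i}\big(\ell(\theta_t;z_{t,i})-\ell(\theta;z_{t,i})\big)\le g_t^\top(\theta_t-\theta)\\
&\le\frac{\norm{\theta_t-\theta}^2-\norm{\theta_{t+1}-\theta}^2}{2\eta}+\frac{\eta\Gamma^2}2 .
\end{align*}
The first inequality holds because $q_t$ is optimal at $\theta_t$ and feasible at $\theta$. The second is convexity. The third follows by expanding $\norm{\theta_{t+1}-\theta}^2\le\norm{\theta_t-\eta g_t-\theta}^2$ and using $\norm{g_t}\le\Gamma$. The $t$-th minibatch is independent of $\theta_t$, so the left side has expectation $\E\bar L(\theta_t)-\bar L(\theta)$. Now average over $t$ and use the convexity of $\bar L$, which is an average of maxima of convex functions.
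\end{proof}

Take $\theta$ to be a minimizer of $L$. The two lemmas together give
\begin{equation}\label{eq:master}
\E L(\bar\theta)-\min_\theta L(\theta)\le\frac{D^2}{2\eta T}+\frac{\eta\Gamma^2}2+M\Big(\frac1{4\sqrt n}+\rho\,(1-\nu)^n\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:reward}}\label{app:reward}
\begin{proof}
The loss is $\lambda(\omega^\top w)$, where $w=\phi(x,y^+)-\phi(x,y^-)$ has norm at most $2$. Hence \eqref{eq:master} applies with $D=2F$, $\Gamma=2$ and $M=2F$, and this is \eqref{eq:main}.

Under \eqref{eq:conditions} we have $4F/\sqrt T\le4\varepsilon$ and $F(1+2\rho)/\sqrt n\le\varepsilon$. If $\varepsilon\le F\sqrt\nu$, then $n\nu\ge\log n$, so $(1-\nu)^n\le e^{-n\nu}\le n^{-1/2}$. The last two terms of \eqref{eq:main} then sum to at most $\varepsilon$. For arbitrary $\varepsilon$, the bound $e^{-n\nu}\le(n\nu)^{-1/2}$ shows that they sum to at most $\varepsilon/\sqrt\nu$.
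\end{proof}

\subsection{Proof of Theorem~\ref{thm:dpo}}\label{app:dpo}
\begin{proof}
The normalizing constants of $\pi_\theta$ cancel, so the argument of $\lambda$ in the DPO loss is
\[
\beta\,\theta^\top\big(\psi(x,y^+)-\psi(x,y^-)\big)-\beta\log\frac{\pi_\tref(y^+|x)}{\pi_\tref(y^-|x)} .
\]
This is affine in $\theta$, has gradient of norm at most $2\beta$, and lies in $[-M,M]$. Apply \eqref{eq:master} with $D=2B$ and $\Gamma=2\beta$. The final assertion follows from the same two bounds on $(1-\nu)^n$ as above, with $M$ in place of $F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:policy}}\label{app:policy}
\begin{proof}
The score $s_\theta(x,y)=\psi(x,y)-\E_{y'\sim\pi_\theta(\cdot|x)}\psi(x,y')$ has mean zero under $\pi_\theta(\cdot|x)$. By \eqref{eq:kappa}, the function $r-\beta\log(\pi_\theta/\pi_\tref)$ equals $\beta s_\theta^\top(\theta^\circ-\theta)+e$ plus a term that does not depend on $y$. Therefore
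\[
\nabla v(\theta;x)=\E_{y\sim\pi_\theta}\Big[s_\theta\Big(r-\beta\log\frac{\pi_\theta}{\pi_\tref}-\beta\Big)\Big]
=\beta\,\E_{y\sim\pi_\theta}\big[s_\theta s_\theta^\top\big](\theta^\circ-\theta)+\E_{y\sim\pi_\theta}[s_\theta\,e].
\]
Let $\E_t$ denote the average over $i\sim q_t$, $x=x_{t,i}$ and $y\sim\pi_{\theta_t}(\cdot|x)$. Then
\[
G_t^{-1}g_t=\beta(\theta^\circ-\theta_t)+\xi_t,\qquad\text{where } G_t\xi_t=\E_t[s_{\theta_t}e].
\]
By Cauchy--Schwarz, $\xi_t^\top G_t\xi_t=\E_t[(\xi_t^\top s_{\theta_t})\,e]\le\kappa\,(\xi_t^\top G_t\xi_t)^{1/2}$, so $\norm{\xi_t}\le\kappa/\sqrt\sigma$. The projection does not increase the distance to $\theta^\circ\in\Theta$, and hence
\[
\norm{\theta_{t+1}-\theta^\circ}\le(1-\eta\beta)\norm{\theta_t-\theta^\circ}+\frac{\eta\kappa}{\sqrt\sigma}.
\]
Iterating from $\theta_0=0$ gives $\norm{\theta_T-\theta^\circ}\le B(1-\eta\beta)^T+\kappa/(\beta\sqrt\sigma)$.

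Now fix a prompt $x$, and let $\pi^\star=\pi_\tref\exp(r/\beta)/Z$ be the Gibbs policy at $x$, with normalizing constant $Z$. For every $\theta$ we have $v(\theta;x)=\beta\log Z-\beta\,\kl(\pi_\theta\|\pi^\star)$. By \eqref{eq:kappa}, $\pi^\star\propto\pi_{\theta_T}\exp(U)$ with $U=\psi^\top(\theta^\circ-\theta_T)+e/\beta$. Since $\norm\psi\le1$, we have $G_0\preceq I$ and so $\sigma\le1$. Thus
\[
|U|\le b:=B(1-\eta\beta)^T+\frac{2\kappa}{\beta\sqrt\sigma}.
\]
Hoeffding's lemma~\cite{Hoe63} states that $\log\E\exp(U)-\E U\le b^2/2$ whenever $|U|\le b$. So for every $\theta$,
\[
v(\theta;x)-v(\theta_T;x)\le\beta\,\kl(\pi_{\theta_T}\|\pi^\star)
=\beta\big(\log\E_{\pi_{\theta_T}}\exp(U)-\E_{\pi_{\theta_T}}U\big)\le\frac{\beta b^2}2 .
\]
This holds for every $x$, so $v_\tv(\theta)-v_\tv(\theta_T)\le\beta b^2/2$. The inequality $(a_1+a_2)^2\le2a_1^2+2a_2^2$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}\label{app:free}
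\begin{proof}
We use the notation of Lemma~\ref{lem:bias}. Fix a level $s$ and a distribution $Q$ allowed in $L^K_\rew$, and let $a=(Q(f>s)-p)_+$. Then $a\le\min\{\rho,1-p\}$, so $h(\hat p)\ge\min\{p,\hat p\}+a\,\one\{\hat p>0\}$. Also $a\le Q(f>s)\le K\sqrt p$ by Cauchy--Schwarz. Since $\sqrt u\,e^{-u}\le\frac12$ for $u\ge0$,
\[
Q(f>s)-\E h(\hat p)\le\E(p-\hat p)_++a(1-p)^n\le\frac1{4\sqrt n}+K\sqrt p\,e^{-np}\le\frac{1+2K}{4\sqrt n}.
\]
Integrate over $s\in[0,2F]$, use \eqref{eq:layers}, and maximize over $Q$. This gives $L^K_\rew\le\bar L+F(1+2K)/(2\sqrt n)$. The claim now follows from Lemma~\ref{lem:descent} and $\bar L\le L_\rew$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\begin{proof}
Take two prompts with two completions each. The scalar features are $\pm\frac12$ on the first prompt and $\pm1$ on the second, and the true parameter is $\log3$. Under $P_\gamma$ the second prompt has probability $\gamma$. With Bradley--Terry labels, the difference $w=\phi(x,y^+)-\phi(x,y^-)$ takes the values $1,-1,2,-2$ with probabilities
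\[
\tfrac34(1-\gamma),\qquad\tfrac14(1-\gamma),\qquad\tfrac9{10}\gamma,\qquad\tfrac1{10}\gamma .
\]
Define $P_0$ by putting $0$ in place of $\gamma$. Both are empirical distributions of datasets of size $40k$. For $j\in\{0,\gamma\}$, let $L_j$ and $\bar L_j$ be the robust objective and the expected minibatch objective under $P_j$, and let $\delta_j=L_j-\min L_j$. Since $0\le\lambda''\le\frac14$,
\[
\log2-\frac u2\le\lambda(u)\le\log2-\frac u2+\frac{u^2}8 .
\]

Under $P_0$, moving mass $\frac15$ from $w=1$ to $w=-1$ gives $w$ the mean $\frac1{10}$. Hence $L_0(\omega)\ge\log2-\omega/20$. This shift is the worst case at $\omega=\frac15$, so $L_0(\frac15)\le\log2-\frac1{100}+\frac1{200}$. It follows that $\delta_0(\omega)\ge\frac1{200}-\frac\omega{20}$.

Under $P_\gamma$, moving mass $\frac15$ from $w=1$ to $w=-2$ gives $w$ the mean $-\frac1{10}+\frac{11}{10}\gamma\le-\frac1{20}$. Since $L_\gamma(0)=\log2$, we get $\delta_\gamma(\omega)\ge\omega/40$ for $\omega\ge0$. The same bound is trivial for $\omega<0$. Therefore
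\begin{equation}\label{eq:separation}
\delta_0(\omega)+2\delta_\gamma(\omega)\ge\frac1{200}\qquad\text{for every }\omega\in\Theta .
\end{equation}

(a) Write $\E_j$ for the expectation over the output when the draws come from $P_j$. Under $P_\gamma$, with probability at least $\frac12$ none of the $\lfloor1/(2\gamma)\rfloor$ draws contains the second prompt. Conditionally on this event, the draws are independent with law $P_0$. So $\E_\gamma\delta_\gamma\ge\frac12\E_0\delta_\gamma$, and \eqref{eq:separation} gives $\E_0\delta_0+4\,\E_\gamma\delta_\gamma\ge\frac1{200}$. One of these two expectations is at least $10^{-3}$.

(b) Minibatches from $P_0$ and $P_\gamma$ can be coupled to agree with probability at least $1-n\gamma$. All losses lie in an interval of length $4$, so $|\bar L_\gamma-\bar L_0|\le4n\gamma$. Apply Lemma~\ref{lem:descent} under $P_\gamma$, comparing with a minimizer of $L_0$, and apply Lemma~\ref{lem:bias} under $P_0$. This gives
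\[
\E_\gamma\,\delta_0(\bar\omega)\le\frac8{\sqrt T}+\frac1{\sqrt n}+\frac45\Big(\frac34\Big)^n+8n\gamma .
\]
The last term is at most $2\cdot10^{-3}$. The others sum to at most $10^{-3}$ when $n,T\ge n_0$ for a suitable absolute constant $n_0$. By \eqref{eq:separation}, $\E_\gamma\,\delta_\gamma(\bar\omega)\ge10^{-3}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stuck}}\label{app:stuck}
\begin{proof}
Take a single prompt, so that $v_\tv(\theta)=v(\theta;x)$, and completions $y\in\{-1,0,1\}$. Let $\psi(x,y)=y$, $r(x,y)=1+y^2$, $B=1$ and $\beta=\frac1{20}$, and let $\pi_\tref$ be uniform. The rewards lie in $[1,2]$, and $\beta<\frac18=r_{\min}/(8B^2)$.

The function $v(\cdot;x)$ is even, so its derivative vanishes at $0$, and $\theta_t=0$ for all $t$. Along this trajectory $G_t=\frac23$, and the concentrability coefficient $\E_{y\sim\pi_0}[(\pi(y)/\pi_0(y))^2]$ is at most $3$ for every policy $\pi$. So Assumptions~2--5 of \cite{MSR25} hold. Finally, $\pi_1(0)=1/(1+e+e^{-1})<\frac14$ and $\kl(\pi_1\|\pi_\tref)\le\log3$. Hence
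\[
v_\tv(1)-v_\tv(0)>\frac34-\frac23-\frac{\log3}{20}>\frac1{40}.\qedhere
\]
\end{proof}

\end{document}
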